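\documentclass[final,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

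\begin{document}

\title{Fractional Local Sets Determine the Accuracy of Purely Local Optimization Under Adversarial Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an undirected network can minimize a sum of scalar convex functions when each regular node may have $F$ Byzantine neighbors and the algorithm is purely local, meaning that all nodes run one deterministic program without identifiers. Sundaram and Gharesifard showed that large $F$-local sets limit accuracy, and asked whether there are other graph-theoretic obstructions. We show that the exact obstruction is a linear programming relaxation of theirs. We first construct arbitrarily robust networks, with $F$-local sets of arbitrarily small relative size, on which one adversary makes every purely local algorithm essentially no better than a fixed guess. We then find the exact limit set of the Local Filtering (LF) dynamics with uniform weights. Finally, we give an algorithm that, on every network, converges to the minimizers of the weighted sums obtained by discarding a fractional $F$-local set. Among all purely local algorithms that meet the LF guarantee, it has the smallest worst-case error for every graph of regular nodes and every allocation of strictly convex functions. This error is characterized by linear programs, although finding a maximum $F$-local set is NP-hard.
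\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network seek a minimizer of the average of their private functions by communicating with their neighbors. On a connected undirected graph without faults, this requires neither identifiers nor knowledge of the topology \cite{NO,HOT}. Sundaram and Gharesifard \cite{SG} studied what remains possible when every regular node may have $F$ adversarial neighbors. Their Local Filtering (LF) dynamics bring the regular nodes of a $(2F+1)$-robust network to consensus in the convex hull of their minimizers. They also proved that, on a graph with node set $V$ and an $F$-local set $T$, every algorithm with this safety property can be forced to make a relative error of $|T|/|V|$. Their paper leaves three questions open. Are there further graph-theoretic obstructions? How far from optimal are algorithms such as LF on a given graph? Which functions admit near-optimal solutions?

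Later work has given partial answers. Su and Vaidya \cite{SV4,SV21} describe the output as a minimizer of a weighted sum of the regular functions. On complete graphs they obtain the optimal number of substantial weights, but on general graphs their lower bound on the weights is exponentially small. Penalty, clipping and trimming methods come with error bounds in terms of spectral or contraction parameters \cite{PLL,HKJ,WCL,KS,GDH}. The accompanying lower bounds \cite{HKJ,GDH} exhibit particular hard networks, and do not determine the error on a given one. When run with exact gradients and weights computed from degrees, these gossip methods share a feature with LF: every node executes the same deterministic program and uses no identifiers. This paper answers the three questions for the class of all such algorithms, with no restriction on memory, message size or running time.

Several of our tools have a long history. Graph covers were introduced to anonymous computing by Angluin \cite{Ang} and to Byzantine agreement by Fischer, Lynch and Merritt \cite{FLM}. The idea that finite covers realize the rational points of a linear programming relaxation comes from coding theory \cite{VK}. Comparing algorithms that must be safe on every network follows the treatment of broadcast in \cite{PPS}. Our analysis of LF uses the linear program of an average-reward Markov decision process \cite{Put}.

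\subsection*{Statement of Contributions}

Our first contribution is a new obstruction, the \emph{fractional $F$-local set}. For every $\eps>0$ we construct $(2F+1)$-robust networks on which the lower bound of \cite{SG} is at most $\eps$, yet a single adversary forces an error of $\frac12-\eps$ on every purely local algorithm (Theorem~\ref{thm:gap}). All local minimizers lie in $[0,1]$, so the constant output $\frac12$ does essentially as well. No choice of filter or aggregation rule avoids this.

Second, we determine exactly where adversaries can steer the LF dynamics with uniform weights (Theorem~\ref{thm:LF}). The answer is given by a polytope $\QQ$ of stationary distributions of random walks on the regular nodes.

Our third and main contribution identifies the best guarantee. The complements of fractional $F$-local sets form a polytope $\PP\subseteq\QQ$. We give one purely local algorithm that, on every network, converges to the minimizers of the sums with weights in $\PP$ (Theorem~\ref{thm:main}). Conversely, any purely local algorithm that meets the LF guarantee can be driven to both ends of this interval, for every graph of regular nodes (Theorem~\ref{thm:converse}). The algorithm uses exhaustive search: it settles the attainable accuracy, and we make no claim of efficiency.

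Lastly, we characterize by a flow condition the functions that admit near-optimal solutions (Corollary~\ref{cor:value}). We exhibit networks where the optimal error tends to $0$ and that of LF tends to $\frac12$. We also show that on large bounded-degree geometric networks, the convex hull guarantee of \cite{SG} is asymptotically tight even for independent and identically distributed functions.

\subsection*{Organization}

Sections~\ref{sec:notation} and~\ref{sec:review} fix the notation and the model. Section~\ref{sec:fractional} develops fractional $F$-local sets, and Section~\ref{sec:gap} derives the impossibility result. Section~\ref{sec:LF} analyzes the LF dynamics. The optimal algorithm and its converse appear in Section~\ref{sec:optimal}. Section~\ref{sec:factors} examines several families of networks, and Section~\ref{sec:future} lists open problems.

\section{Mathematical Notation and Terminology}\label{sec:notation}

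Throughout, $F\ge1$ is an integer. We write $a_+=\max\{a,0\}$, and $\ones$ for the all-ones vector. Inequalities between vectors are entrywise. For a finite family $(a_j)_j$ of nonnegative numbers, $\Top_F(a_j)_j$ is the sum of its $F$ largest members, or of all members if there are fewer than $F$. The left and right derivatives of a convex function $f$ are $f^-$ and $f^+$.

Graphs are finite, simple and undirected. A proper subset $T$ of the nodes is \emph{$r$-local} if each node outside $T$ has at most $r$ neighbors in $T$. We call its complement \emph{$r$-closed}. Thus a set is $r$-closed if it is nonempty and each of its nodes has at most $r$ neighbors outside it. The robustness property of \cite{LZKS} can then be stated as follows.

\begin{definition}[Robust graphs]
A graph is \emph{$(r+1)$-robust} if every two $r$-closed sets intersect.
\end{definition}

The $q$-th power of the $N$-cycle has node set $\mathbb{Z}_N$, with $z$ adjacent to $z\pm1,\dots,z\pm q$.

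\begin{lemma}\label{lem:cycle}
Let $r\ge1$, $q\ge2r$ and $N>2q$. An $r$-closed set in the $q$-th power of the $N$-cycle misses at most $3rN/q$ nodes.
\end{lemma}

\begin{IEEEproof}
If $z$ is in the set, then at most $r$ of $z+1,\dots,z+q$ are not, and the last one that is in the set is at least $z+q/2$. Repeating this step $\lceil 2N/q\rceil\le 3N/q$ times covers the cycle.
\end{IEEEproof}

\section{Review of Resilient Distributed Optimization}\label{sec:review}

\subsection{Adversary Model}

The nodes of a graph $\G$ are divided into an $F$-local set $\A$ of adversaries and a set $\R$ of $n$ regular nodes. The \emph{regular graph} $H$ is the subgraph induced by $\R$. For $i\in\R$, let $\N_i$ be its set of neighbors in $H$, and let $d_i$ be its degree in $\G$. An $F$-closed set of $H$ is $2F$-closed in $\G$. Hence $H$ is $(F+1)$-robust whenever $\G$ is $(2F+1)$-robust.

Adversaries know the network, the functions and the algorithm. They are \emph{Byzantine}, meaning that they may send arbitrary messages on each link. They are called \emph{malicious} if each sends the same message to all of its neighbors. We call the network \emph{saturated} if every regular node has exactly $F$ adversarial neighbors. Any graph $H$ is the regular graph of a saturated network with only $F$ adversaries in total.

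Each $i\in\R$ holds a convex Lipschitz function $f_i:\real\to\real$ whose set of minimizers is nonempty and bounded. We let $L$ be a common Lipschitz constant, which is not known to the nodes. For a probability vector $\pi$ on $\R$, put $f_\pi=\sum_i\pi_if_i$. The goal is to approach a minimizer $x^*$ of $\frac1n\sum_if_i$. The following assumption is used only for statements of tightness.

\begin{assumption}[Unique Minimizers]\label{as:unique}
Every $f_\pi$ has a unique minimizer.
\end{assumption}

It holds for strictly convex functions. It also holds for the quadratics $(x-a_i)^2$ with $a_i\in[0,1]$, which we always extend affinely outside $[-1,2]$. In that case $f_\pi$ is minimized at $\ip{\pi}{a}$.

\subsection{Purely Local Algorithms}

Each node $i$ distinguishes its links by \emph{port numbers} $1,\dots,d_i$, which are assigned arbitrarily. Time is synchronous.

\begin{definition}[Purely local algorithm]
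A \emph{purely local algorithm} is a deterministic program run by all regular nodes. The estimate $x_i(t)$ of node $i$, and the message it sends on each port at time $t$, are functions of $F$, $d_i$, $f_i$ and the messages previously received on its ports.
\end{definition}

A \emph{port graph} is a finite set of nodes with numbered ports, together with a pairing of all the ports. Two ports of the same node may be paired. Once its nodes are given functions, a purely local algorithm has a unique fault-free execution on it. The next lemma is the lifting argument of \cite{Ang,FLM}.

\begin{lemma}\label{lem:simulate}
Let $p$ map the regular nodes of a network to the nodes of a port graph $U$, preserving degrees and functions. Suppose that whenever port $k$ of $i\in\R$ is linked to port $l$ of $j\in\R$, port $k$ of $p(i)$ is paired with port $l$ of $p(j)$. Then the adversaries can act so that each $i\in\R$ has, at all times, the estimate of $p(i)$ in the fault-free execution on $U$.
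\end{lemma}

\begin{IEEEproof}
An adversary linked to port $k$ of $i$ sends whatever $p(i)$ receives on port $k$. By induction on time, $i$ and $p(i)$ send and receive the same messages on every port.
\end{IEEEproof}

\subsection{Local Filtering Dynamics}

In the LF dynamics \cite{SG}, node $i$ receives the estimates of its neighbors. Among those above $x_i(t)$ it discards the $F$ largest, and among those below $x_i(t)$ it discards the $F$ smallest, discarding all of them if there are fewer than $F$. Let $\mathcal{J}_i(t)$ be the set of neighbors whose values remain. With uniform weights, the update is
\begin{equation}\label{eq:LF}
\begin{aligned}
z_i(t)&=x_i(t)+\eta\sum_{j\in\mathcal{J}_i(t)}\bigl(x_j(t)-x_i(t)\bigr),\\
x_i(t+1)&=z_i(t)-\alpha_t\nabla_i(t).
\end{aligned}
\end{equation}
Here $x_j(t)$ is the value that $i$ receives from $j$, $\nabla_i(t)$ is a subgradient of $f_i$ at $z_i(t)$, and $0<\eta\le1/(1+\max_id_i)$. The step-sizes are nonincreasing, tend to zero and have infinite sum.

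Let $D(t)=\max_{i\in\R}x_i(t)-\min_{i\in\R}x_i(t)$. The following lemma is proved by the argument of \cite{LZKS} and \cite[Prop.~VI.3]{SG}, which we give in Appendix~\ref{app:consensus}.

\begin{lemma}\label{lem:consensus}
Suppose that, from time $t$ on, each regular node forms a convex combination of its own and its retained values with weights at least $\eta$, and then adds a term of magnitude at most $\delta$. Every retained value lies in the convex hull of the current regular values. If $H$ is $(F+1)$-robust, then
\[
D(t+n)\le(1-\eta^n/2)D(t)+2n\delta .
\]
In particular, $D(t)\to0$ under \eqref{eq:LF} for such $H$.
\end{lemma}

\section{Fractional $F$-Local Sets}\label{sec:fractional}

\begin{definition}[Fractional $F$-local set]
A \emph{fractional $F$-local set} of $H$ is a vector $y\in[0,1]^{\R}$, $y\ne\ones$, such that $\sum_{j\in\N_i}(y_j-y_i)_+\le F(1-y_i)$ for every $i$.
\end{definition}

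The $0$--$1$ solutions are exactly the indicators of $F$-local sets. If a fraction $y_i$ of each function is discarded, the remaining weights are proportional to $\ones-y$. The resulting probability vectors $\pi$ form the polytope $\PP=\PP(H)$ defined by
\begin{equation}\label{eq:P}
\sum_{j\in\N_i}(\pi_i-\pi_j)_+\le F\pi_i\qquad\text{for all }i\in\R .
\end{equation}

To define a second polytope, call $w$ a \emph{flux} for a probability vector $\pi$ if it assigns numbers to the ordered pairs of neighbors so that
\begin{equation}\label{eq:flux}
0\le w_{ij}\le\pi_i,\qquad \sum_{j\in\N_i}(\pi_i-w_{ij})\le F\pi_i .
\end{equation}
Taking $w_{ij}=\min\{\pi_i,\pi_j\}$ shows that $\pi\in\PP$ if and only if $\pi$ has a symmetric flux. Let $\QQ=\QQ(H)$ be the set of $\pi$ that have a \emph{balanced} flux, that is, one with $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Equivalently, $\QQ$ consists of the stationary distributions of continuous-time walks in which each edge has unit rate, except that each node may reduce its outgoing rates by a total of $F$.

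Finally, let $\II$ be the convex hull of the uniform distributions on $F$-closed sets. Then $\II\subseteq\PP\subseteq\QQ$, and all three contain the uniform distribution on $\R$.

\subsection{Intervals of Minimizers and Trimmed Flows}

For a nonempty compact convex set $W$ of probability vectors, define
\[
X(W)=\bigcup_{\pi\in W}\argmin f_\pi .
\]
Sets of this form were introduced by Su and Vaidya \cite{SV4,SV21}.

\begin{lemma}\label{lem:interval}
The set $X(W)$ is a compact interval. We have $\xi<\min X(W)$ if and only if $f_\pi^+(\xi)<0$ for all $\pi\in W$. Likewise, $\xi>\max X(W)$ if and only if $f_\pi^-(\xi)>0$ for all $\pi\in W$.
\end{lemma}

\begin{IEEEproof}
By compactness of $W$, and by monotonicity and one-sided continuity of the derivatives, the two derivative conditions define disjoint open half-lines. Neither meets $X(W)$. If $\xi$ is in neither half-line, the closed sets $\{\pi\in W:f^+_\pi(\xi)\ge0\}$ and $\{\pi\in W:f^-_\pi(\xi)\le0\}$ are nonempty and cover $W$. Since $W$ is connected they share a point $\pi$, and $\xi$ minimizes $f_\pi$.
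\end{IEEEproof}

A \emph{flow} $\varphi$ assigns a number $\varphi_{ij}\ge0$ to each ordered pair of neighbors in $H$. Its \emph{trimmed balance} at $i$ is
\[
b_i(\varphi)=\sum_{j\in\N_i}(\varphi_{ji}-\varphi_{ij})+\Top_F(\varphi_{ij})_{j\in\N_i}.
\]
This is the net inflow when the $F$ largest outflows are not counted. For the flow $\varphi_{ij}=(h_i-h_j)_+$ induced by a potential $h\in\real^\R$, the trimmed balance is
\begin{equation}\label{eq:Lambda}
\Lambda_i(h)=\max_{E\subseteq\N_i,\ |E|\le F}\ \sum_{j\in\N_i\setminus E}(h_j-h_i).
\end{equation}

\begin{proposition}\label{prop:dual}
For every $g\in\real^\R$,
\begin{align}
\max_{\pi\in\PP}\ip{\pi}{g}&=\min_{\varphi\ge0}\max_i\bigl(g_i+b_i(\varphi)\bigr),\label{eq:dualP}\\
\max_{\pi\in\QQ}\ip{\pi}{g}&=\min_{h}\max_i\bigl(g_i+\Lambda_i(h)\bigr).\label{eq:dualQ}
\end{align}
Moreover, $\ip{\pi}{\Lambda(h)}\ge0$ for all $\pi\in\QQ$ and all $h$.
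\end{proposition}

\begin{IEEEproof}
Put $s_{ij}=\pi_i-w_{ij}$. Then \eqref{eq:flux} reads $0\le s_{ij}\le\pi_i$ and $\sum_js_{ij}\le F\pi_i$. Under these constraints, the maximum of $\sum_js_{ij}c_j$ is $\pi_i\Top_F((c_j)_+)_j$.

The polytope $\PP$ is obtained by adding the constraints $\pi_j-\pi_i+s_{ij}\ge0$. Attach multipliers $\varphi_{ij}\ge0$ to them. Maximizing the Lagrangian over $s$ gives $\sum_i\pi_i(g_i+b_i(\varphi))$, and linear programming duality yields \eqref{eq:dualP}.

For $\QQ$, multipliers $h$ on the balance constraints add the term $\sum_{i,j}w_{ij}(h_j-h_i)$. Its maximum over all fluxes is $\ip{\pi}{\Lambda(h)}$, which gives \eqref{eq:dualQ}. The term vanishes for a balanced flux, which gives the last claim.
\end{IEEEproof}

Thus $\PP$ corresponds to arbitrary flows, and $\QQ$ to electrical flows.

\subsection{A Representation by Graph Covers}

\begin{definition}[$F$-cover]
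An \emph{$F$-cover} of $H$ is a nonempty graph $B$ with a map $p$ from its nodes to those of $H$, such that $p$ sends the neighbors of each node $b$ injectively to neighbors of $p(b)$, omitting at most $F$ of the latter. The set $p^{-1}(i)$ is the \emph{fiber} over $i$.
\end{definition}

The fibers of an ordinary cover of a connected graph have equal size. Those of an $F$-cover need not, and the possible sizes are given exactly by \eqref{eq:P}.

\begin{lemma}\label{lem:cover}
A nonzero vector $(N_i)$ of nonnegative integers is the vector of fiber sizes of an $F$-cover of $H$ if and only if $\sum_{j\in\N_i}(N_i-N_j)_+\le FN_i$ for all $i$.
\end{lemma}

\begin{IEEEproof}
In an $F$-cover, the edges between the fibers over $i$ and $j$ form a matching. So at least $(N_i-N_j)_+$ nodes over $i$ omit $j$. Summing over $j$ proves necessity.

For sufficiency, place $N_i$ nodes on a circle for each $i$. For each $j\in\N_i$ in turn, mark the next $(N_i-N_j)_+$ nodes of the circle as omitting $j$. No node is marked twice for the same $j$. We go around the circle at most $F$ times, so each node receives at most $F$ marks. For every edge $ij$, exactly $\min\{N_i,N_j\}$ nodes on each side do not omit the other side. Join them by a perfect matching.
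\end{IEEEproof}

\section{A Fundamental Limitation on Any Purely Local Algorithm}\label{sec:gap}

Condition \eqref{eq:P} allows the weights to change by a factor of about $1-F/d$ across an edge between nodes of degree $d$. Over a long distance these factors accumulate, even when all $F$-local sets are small. We now use this effect to build a network whose nodes cannot tell which of its two ends contains almost all of them.

\begin{theorem}\label{thm:gap}
Let $0<\eps<\frac12$ and $r\ge1$. There are arbitrarily large networks $\G$ with a single adversary, and with the degrees of regular nodes bounded in terms of $r$ and $\eps$, that have the following properties.
\begin{enumerate}
\item Every $r$-local set of $\G$ has at most $\eps n$ nodes. In particular, $\G$ is $(r+1)$-robust.
\item For every purely local algorithm, even one designed for $\G$, there are a port numbering, an allocation of the functions $x^2$ and $(x-1)^2$, and an attack such that
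\[
\limsup_{t\to\infty}|x_i(t)-x^*|\ge\tfrac12-\eps
\]
for some regular node $i$. If the regular nodes reach consensus, this holds for all of them.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose integers $q\ge(8r+2)/\eps$ and $M>2q$, and choose $\ell$ with $(1-1/q)^\ell\le\eps$. Let $U_0$ be the graph with layers $0,\dots,2\ell-1$ of $q$ nodes each, in which consecutive layers are completely joined. To a node $v$ in layer $s$ assign
\[
N_v=Mq^{2\ell-1-s}(q-1)^s .
\]
The sum of $(N_v-N_u)_+$ over the neighbors $u$ of $v$ is $q\cdot N_v/q=N_v$, or $0$ in the last layer. Lemma~\ref{lem:cover} gives a $1$-cover $p:B\to U_0$ with these fiber sizes. Form $H$ from $B$ by adding, inside every fiber, the $q$-th power of a cycle through that fiber. Form $\G$ by joining one adversary to each node of $B$ that omits a neighbor. The adversary has at least $M>r$ neighbors. Regular nodes have degree at most $4q$, and $n$ grows with $M$.

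To prove (i), take an $r$-closed set of $\G$. It cannot consist of the adversary alone, so its regular part $S$ is $r$-closed in $H$. Since $p$ is a $1$-cover, $p(S)$ is $(r+1)$-closed in $U_0$. If $p(S)$ meets a layer, it therefore contains all but $r+1<q$ nodes of each adjacent layer. Hence it contains all but $r+1$ nodes of every layer. Fibers over the same layer have equal size, so the fibers disjoint from $S$ contain at most $(r+1)n/q$ nodes. By Lemma~\ref{lem:cycle}, $S$ misses at most a fraction $3r/q$ of every other fiber. The complement of the closed set thus has at most $(4r+1)n/q+1\le\eps n$ nodes. As $\eps<\frac12$, any two $r$-closed sets intersect.

To prove (ii), number the ports of $U_0$. Give each node $2q$ more ports, indexed by $\pm1,\dots,\pm q$, and pair its port $+k$ with its own port $-k$. Call the resulting port graph $U$. Assign $x^2$ to the layers $s<\ell$ and $(x-1)^2$ to the others.

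We transfer these functions and ports to $\G$ along $p$. A link from $b$ to a node $b'$ of another fiber receives the port number at $p(b)$ that leads to $p(b')$. The link from $b$ to the adversary receives the port number of the omitted neighbor. Inside a fiber, the link from $z$ to $z\pm k$ receives the port $\pm k$. Lemma~\ref{lem:simulate} applies. The optimum $x^*$ is the fraction of nodes over the layers $s\ge\ell$, which is at most $(1-1/q)^\ell\le\eps$.

Now let $\sigma$ be an automorphism of $U_0$ that reverses the order of the layers. Then $\sigma\circ p$ is also a $1$-cover. Transferring along $\sigma\circ p$ gives a second port numbering and allocation on the same graph $\G$, with $x^*\ge1-\eps$, to which Lemma~\ref{lem:simulate} again applies. The sequence of estimates of any fixed node of $U$ is therefore produced by a regular node in both scenarios. The two optima differ by at least $1-2\eps$, so the claimed error occurs in one of them.
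\end{IEEEproof}

With $r=2F$, these networks satisfy the hypotheses of the consensus and safety theorems of \cite{SG}, and the lower bound of \cite[Prop.~VIII.1]{SG} is at most $\eps$. Remark~\ref{rem:ids} shows that an error of at most $\eps$ is attainable on them with identifiers.

\section{The Exact Limit Set of Local Filtering Dynamics}\label{sec:LF}

An example in \cite{SG} shows that an adversary can make the LF dynamics oscillate. The next theorem gives the exact range of this oscillation.

\begin{theorem}\label{thm:LF}
Suppose the regular nodes run \eqref{eq:LF}.
\begin{enumerate}
\item On every network and under every attack, the distance from $x_i(t)$ to $X(\QQ)$ tends to zero for all $i\in\R$.
\item Suppose that the network is saturated, $H$ is $(F+1)$-robust, and Assumption~\ref{as:unique} holds. Then malicious adversaries can make every point of $X(\QQ)$ a limit point of every $x_i(t)$.
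\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first show that, under any attack,
\begin{equation}\label{eq:compare}
z(t)\le x(t)+\eta\Lambda(x(t)).
\end{equation}
Consider the differences $x_j(t)-x_i(t)$ seen by node $i$. At most $F$ come from adversaries, and the $F$ largest positive ones are discarded. So the retained positive differences sum to at most $\sum_{j\in\N_i}(x_j-x_i)_+$. Next, the sum of a nonnegative family minus its $\Top_F$ cannot decrease when members are added. So the retained negative differences have total magnitude at least
\[
\sum_{j\in\N_i}(x_i-x_j)_+-\Top_F\bigl((x_i-x_j)_+\bigr)_{j\in\N_i}.
\]
These two bounds give \eqref{eq:compare}. By \eqref{eq:Lambda}, each coordinate of $x+\eta\Lambda(x)$ is a maximum of convex combinations of the entries of $x$. This map is therefore monotone and positively homogeneous, and it commutes with adding constants.

We will also use the following fact. If $\kappa>0$ and
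\begin{equation}\label{eq:drift}
V(t+1)\le\max\{V(t)-\kappa\alpha_t,\ \xi+o(1)\},
\end{equation}
then $\limsup V(t)\le\xi$. Indeed, since $\sum_t\alpha_t=\infty$, the sequence eventually falls below any level above $\xi$ and then stays below it.

To prove (i), fix $\xi>\max X(\QQ)$ and put $g_i=f_i^-(\xi)$. By Lemma~\ref{lem:interval}, $\kappa=\min_{\pi\in\QQ}\ip{\pi}{g}>0$. Apply \eqref{eq:dualQ} to $-g$, then rescale and shift the optimal potential. This gives $h\le0$ with $\eta\Lambda(h)\le g-\kappa\ones$. Let
\[
V(t)=\max_i\bigl(x_i(t)-\alpha_th_i\bigr).
\]
Since $x(t)\le V(t)\ones+\alpha_th$, inequality \eqref{eq:compare} and monotonicity give
\[
z_i(t)\le V(t)+\alpha_t(h_i+g_i-\kappa).
\]
If $z_i(t)\ge\xi$, then $\nabla_i(t)\ge g_i$. Using $\alpha_th_i\le\alpha_{t+1}h_i$, we get
\[
x_i(t+1)-\alpha_{t+1}h_i\le V(t)-\kappa\alpha_t .
\]
If $z_i(t)<\xi$, the left side is at most $\xi+\alpha_t(L+\|h\|_\infty)$. Thus \eqref{eq:drift} holds, and $\limsup x_i(t)\le\xi$. The lower bound follows by reflecting the real line.

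To prove (ii), let the adversaries first broadcast, at each step, a value above all regular estimates. Each regular node then discards exactly the adversarial values from above, so \eqref{eq:compare} is an equality. Fix $\xi<\max X(\QQ)$. By Assumption~\ref{as:unique}, some $\pi\in\QQ$ has $f^+_\pi(\xi)=-\kappa<0$. Put $y(t)=\ip{\pi}{x(t)}$. The last claim of Proposition~\ref{prop:dual} gives
\[
y(t+1)\ge y(t)-\alpha_t\ip{\pi}{\nabla(t)} .
\]
If $y(t)+D(t)\le\xi$, then every $z_i(t)\le\xi$, and so $y(t+1)\ge y(t)+\kappa\alpha_t$. Otherwise $y(t+1)\ge\xi-D(t)-L\alpha_t$. Since $D(t)\to0$, the fact \eqref{eq:drift} applied to $-y$ gives $\liminf y(t)\ge\xi$. Together with (i), this shows that all estimates converge to $\max X(\QQ)$. Broadcasting low values gives convergence to $\min X(\QQ)$.

Both conclusions hold from any starting time and state. The adversaries can therefore alternate, waiting in the $m$-th stage until all estimates are within $1/m$ of the relevant endpoint. Since $|x_i(t+1)-x_i(t)|\le D(t)+L\alpha_t\to0$, every intermediate point is a limit point as well.
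\end{IEEEproof}

\section{An Optimal Purely Local Algorithm}\label{sec:optimal}

We now replace $\QQ$ by the smaller polytope $\PP$. The nodes test candidate descriptions of the regular graph, each of which asserts a lower bound on the optimum. Adversaries can make a false description pass the test. The key point is that any description that passes shares a finite $F$-cover with the true regular graph, which limits how wrong its assertion can be.

\subsection{The Template Algorithm}

\begin{definition}[Template]\label{def:template}
A \emph{template} consists of a nonempty graph $C$, a rational \emph{threshold} $\xi$, and, for each node $c$ of $C$, an integer $d_c\ge0$ and a rational \emph{slope} $\gamma_c$. The edges at $c$ carry distinct port numbers from $\{1,\dots,d_c\}$, leaving at most $F$ of these unused. We require that $\ip{\pi}{\gamma}<0$ for all $\pi\in\PP(C)$.
\end{definition}

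The last requirement is checked by a linear program, so all nodes can generate the same enumeration of the templates. At the start, each regular node sends on every port the number of that port. Let $\rho_i(k)$ be the number that $i$ receives on port $k$. Missing or malformed messages are replaced by default values. A template is \emph{tested} as follows.

\begin{enumerate}
\item Node $i$ forms the set $M_i$ of all nodes $c$ of $C$ such that $d_c=d_i$, $f_i^+(\xi)\le\gamma_c$, and every edge with port $k$ at $c$ has port $\rho_i(k)$ at its other end.
\item In each round, node $i$ sends $M_i$ to its neighbors. It deletes $c$ from $M_i$ if, for some edge $cc'$ with port $k$ at $c$, the set received on port $k$ does not contain $c'$.
\item Node $i$ \emph{accepts} if $M_i$ is nonempty after the last round.
\end{enumerate}

Step (ii) is the arc consistency procedure of constraint satisfaction \cite{Mack}. The \emph{Template Algorithm} runs in phases $m=1,2,\dots$. In phase $m$, the nodes test the first $m$ templates, using $m|C|+1$ rounds for a template with $|C|$ nodes. Node $i$ sets $y_i$ to the largest threshold that it accepted in this phase, or to $0$ if there is none. Starting from the values $y_i$, the nodes then run $m$ steps of local filtering with no gradient term, each node averaging its own and its retained values. The result is the node's estimate until the next phase ends. Initial estimates are $0$.

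\begin{lemma}\label{lem:sound}
Suppose a template is tested for more than $n|C|$ rounds and some regular node accepts it. Then $\xi<\max X(\PP(H))$.
\end{lemma}

\begin{IEEEproof}
The regular nodes make at most $n|C|$ deletions, so in some round they make none. Consider the sets $M_i$ in that round. They are not all empty. Define a graph $B$ on the pairs $(i,c)$ with $i\in\R$ and $c\in M_i$. Join $(i,c)$ to $(j,c')$ when $ij$ is an edge of $H$, $cc'$ is an edge of $C$, and the two edges have the same port number at $i$ and $c$, and the same port number at $j$ and $c'$.

We claim that the two projections make $B$ an $F$-cover of both $H$ and $C$. Distinct neighbors of $(i,c)$ use distinct ports, so both projections are injective on neighborhoods. Suppose that port $k$ leads from $i$ to a regular node $j$, and from $c$ to a node $c'$. Since $c$ was not deleted, $c'\in M_j$. By step (i), the edge $cc'$ has port $\rho_i(k)$ at $c'$, and this is the port of $ij$ at $j$ because $j$ is regular. Hence $(j,c')$ is a neighbor of $(i,c)$.

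It follows that $(i,c)$ omits a neighbor of $i$ in $H$ only when the corresponding port is unused at $c$. It omits a neighbor of $c$ only when the corresponding port of $i$ leads to an adversary. There are at most $F$ ports of each kind, which proves the claim.

By Lemma~\ref{lem:cover}, the normalized fiber sizes of the two projections are vectors $\pi\in\PP(H)$ and $\pi'\in\PP(C)$. Therefore
\[
f_\pi^+(\xi)=\sum_{(i,c)\in B}\frac{f_i^+(\xi)}{|B|}\le\sum_{(i,c)\in B}\frac{\gamma_c}{|B|}=\ip{\pi'}{\gamma}<0 ,
\]
and every minimizer of $f_\pi$ exceeds $\xi$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
The Template Algorithm is purely local. On every network and under every attack, the distance from $x_i(t)$ to $X(\PP)$ tends to zero for all $i\in\R$. If $H$ is $(F+1)$-robust, and in particular if $\G$ is $(2F+1)$-robust, the regular nodes also reach asymptotic consensus.
\end{theorem}

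\begin{IEEEproof}
The program uses only $F$, $d_i$, $f_i$ and received messages. Fix a rational $\xi<\min X(\PP)$. By Lemma~\ref{lem:interval} and compactness, there are rationals $\gamma_i\ge f_i^+(\xi)$ with $\ip{\pi}{\gamma}<0$ on $\PP$. Take $C=H$ with its actual ports, the degrees $d_i$, and these slopes. The unused ports are those that lead to adversaries, so this is a template.

In its test, $i\in M_i$ initially for every regular $i$. Whether $i$ is deleted from $M_i$ depends only on the sets sent by regular neighbors $j$, and those contain $j$. By induction, every regular node accepts, whatever the adversaries do.

Consider a phase $m\ge n$ late enough to include this template. Then $y_i\ge\xi$ for all $i\in\R$, and Lemma~\ref{lem:sound} gives $y_i<\max X(\PP)$. By Lemma~\ref{lem:consensus}, the filtering steps keep the regular values in $[\xi,\max X(\PP)]$. Since $\xi$ can be arbitrarily close to $\min X(\PP)$, the distance to $X(\PP)$ tends to zero.

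If $H$ is $(F+1)$-robust, the same lemma with $\delta=0$ and $\eta=1/(1+\max_id_i)$ bounds the spread at the end of phase $m$ by $(1-\eta^n/2)^{\lfloor m/n\rfloor}(\max X(\PP)-\xi)$. This tends to zero.
\end{IEEEproof}

\subsection{A Matching Lower Bound on Every Instance}

An algorithm that outputs a constant is exact on some instances. A lower bound for every instance thus needs a baseline requirement, as in \cite[Prop.~VIII.1]{SG}. We say that an algorithm \emph{meets the LF guarantee} if it satisfies the conclusion of Theorem~\ref{thm:LF}(i) on every network, robust or not. The Template Algorithm does so because $\PP\subseteq\QQ$.

\begin{theorem}\label{thm:converse}
Let $\Gamma$ be a purely local algorithm that meets the LF guarantee. Consider any saturated network, any port numbering, and any functions satisfying Assumption~\ref{as:unique}. For every $\xi<\max X(\PP)$, there is an attack under which $\liminf x_i(t)>\xi$ for some $i\in\R$. For every $\xi>\min X(\PP)$, there is an attack under which $\limsup x_i(t)<\xi$ for some $i\in\R$.
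\end{theorem}

\begin{IEEEproof}
By symmetry it suffices to prove the first statement. Put $g_i=f_i^+(\xi)$. By Assumption~\ref{as:unique}, $\ip{\pi}{g}<0$ for some $\pi\in\PP$. We may take $\pi$ to be a vertex of $\PP$, and hence rational. Lemma~\ref{lem:cover} gives an $F$-cover $p:B\to H$ with
\begin{equation}\label{eq:negative}
\sum_{b\in B}g_{p(b)}<0 .
\end{equation}
Each component of $B$ is an $F$-cover, and one of them satisfies \eqref{eq:negative}. So we may assume that $B$ is connected.

We build a second network $\G'$. Give each $b\in B$ the function $f_{p(b)}$. Attach to it $F$ regular leaves with the function $K|x-\xi-1|$, where $K>0$ is chosen below. Call this regular graph $H'$. Attach to $b$ one adversary for each neighbor that it omits. These adversaries form an $F$-local set, and $b$ has degree $d_{p(b)}$.

We claim that $\min X(\QQ(H'))>\xi$ for large $K$. Suppose that $\mu\in\QQ(H')$ vanishes on the attached leaves, and let $w$ be a balanced flux for it. No flux leaves these leaves, so none enters them. The $F$ leaves of $b$ then use its entire allowance in \eqref{eq:flux}, and so $w_{bb'}=\mu_b$ for every edge $bb'$ of $B$. Balance at $b$ now reads $\sum_{b'}(\mu_b-\mu_{b'})=0$, where $b'$ ranges over the neighbors of $b$ in $B$. Since $B$ is connected, $\mu$ is uniform on $B$.

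In view of \eqref{eq:negative}, every member of the compact set
\[
Z=\Bigl\{\mu\in\QQ(H'):\sum_{b\in B}\mu_bg_{p(b)}\ge0\Bigr\}
\]
therefore has positive mass on the leaves. Let $c>0$ be a lower bound on this mass, and take $K>L/c$. The leaves have slope $-K$ at $\xi$. For $\mu\in Z$ we get $f_\mu^+(\xi)\le L-Kc<0$. For $\mu\in\QQ(H')\setminus Z$, the inequality $f_\mu^+(\xi)<0$ is immediate. Lemma~\ref{lem:interval} proves the claim.

Finally, let $U$ be the port graph obtained from the original network by attaching a separate leaf, with function $K|x-\xi-1|$, to each port that led to an adversary, and deleting the adversaries. Each node of $H$ has exactly $F$ such leaves. Extend $p$ by mapping the leaves of $b$ bijectively to those of $p(b)$, and transfer the port numbers of $U$ to $\G'$ along $p$. Lemma~\ref{lem:simulate} applies both to this map and to the inclusion of $H$ in $U$. There are thus attacks on the two networks under which $b$ in $\G'$ and $p(b)$ in $\G$ always have the same estimate. The LF guarantee on $\G'$ gives $\liminf x_b(t)>\xi$, and the same then holds for $p(b)$ in $\G$.
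\end{IEEEproof}

Define the \emph{worst-case error} of an algorithm on an instance as the supremum over attacks of $\max_{i\in\R}\limsup_t|x_i(t)-x^*|$.

\begin{corollary}\label{cor:value}
On any saturated network satisfying Assumption~\ref{as:unique}, the least worst-case error of a purely local algorithm that meets the LF guarantee is
\[
e=\max_{x\in X(\PP)}|x-x^*| .
\]
The Template Algorithm attains it on all such instances simultaneously. For $\delta>0$, we have $e<\delta$ if and only if there are flows $\varphi$ and $\psi$ such that, for all $i\in\R$,
\[
b_i(\varphi)<-f_i^+(x^*-\delta),\qquad b_i(\psi)<f_i^-(x^*+\delta).
\]
\end{corollary}

\begin{IEEEproof}
The first two claims combine Theorems~\ref{thm:main} and~\ref{thm:converse}. The flow condition follows from Lemma~\ref{lem:interval} and \eqref{eq:dualP}.
\end{IEEEproof}

For quadratics, $e=\max_{\pi\in\PP}|\ip{\pi}{a}-x^*|$ is found by solving two linear programs whose numbers of variables and constraints are linear in the size of $H$. By contrast, finding a maximum $F$-local set is NP-hard \cite[Thm.~VIII.4]{SG}.

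\begin{remark}\label{rem:ids}
Suppose the regular nodes have distinct integer identifiers. Give the nodes of each template distinct identifiers, and require them to match in step (i). Both projections in Lemma~\ref{lem:sound} are then injective, so $\pi$ and $\pi'$ are uniform on $F$-closed sets. Replacing $\PP(C)$ by $\II(C)$ in Definition~\ref{def:template}, the proof of Theorem~\ref{thm:main} gives convergence to $X(\II)$. On the networks of Theorem~\ref{thm:gap} with $r\ge2F$, every $F$-closed set of $H$ misses at most $\eps n$ nodes, so the error is at most $\eps$. The difference between integral and fractional $F$-local sets is thus the cost of doing without identifiers.
\end{remark}

\section{Factors that Determine the Achievable Accuracy}\label{sec:factors}

We now evaluate the polytopes on several families of regular graphs. In this section $f_i(x)=(x-a_i)^2$ with $a_i\in[0,1]$, so that $X(W)=\{\ip{\pi}{a}:\pi\in W\}$.

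\begin{example}
Let $H$ be complete, with $n>F$. For $\pi\in\QQ$, the flux out of $i$ is at least $(n-1-F)\pi_i$ and the flux into $i$ is at most $1-\pi_i$. Hence $\pi_i\le1/(n-F)$. Every such probability vector is a convex combination of uniform distributions on sets of size $n-F$, and these sets are $F$-closed. Thus $\II=\PP=\QQ$. On complete graphs the new obstruction is absent and LF is optimal.
\end{example}

On other graphs, the optimal algorithm can succeed where LF fails completely.

\begin{example}
Let $H$ consist of two cliques $Y$ and $Z$ of size $m$, joined by a perfect matching. Call the nodes of $r$ matched pairs \emph{special}, where $2F<r\le m$, and join every special node of $Y$ to every special node of $Z$. An $F$-closed set that meets a clique contains all but $F$ of its nodes. It therefore contains a special node and meets the other clique. So $H$ is $(F+1)$-robust. Let $a=0$ on $Y$ and $a=1$ on $Z$, so that $x^*=\frac12$.

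Consider the walk in which the nonspecial nodes of $Y$ do not use their matching edges, and let $\pi\in\QQ$ be stationary for it. Comparing the flux into and out of $i$ gives $\pi_i\le1/m$. The flux from $Y$ to $Z$ is thus at most $r^2/m$, while the flux from $Z$ to $Y$ is at least $\pi(Z)$. Hence $\min X(\QQ)\le r^2/m$, and by symmetry $\max X(\QQ)\ge1-r^2/m$.

Now let $\pi\in\PP$. By \eqref{eq:P}, any $s$ neighbors of $i$ have total weight at least $(s-F)\pi_i$. Let $\pi_{\max}$ be the largest weight, attained in $Y$, say. Some special node of $Y$ has weight at least $(1-F/r)\pi_{\max}$, so some special node of $Z$ has weight at least $(1-F/r)^2\pi_{\max}$. Each clique therefore has total weight between $(1-F/r)^3m\pi_{\max}$ and $m\pi_{\max}$. This gives $|\pi(Z)-\frac12|\le3F/(2r)$.

Take $r=\lfloor m^{1/3}\rfloor$ and a saturated network. As $m\to\infty$, the worst-case error of \eqref{eq:LF} tends to $\frac12$, and that of the Template Algorithm is $O(Fn^{-1/3})$. The algebraic connectivity of $H$ is at most $2+2r^2/m$. For $F\ge2$ and large $m$, it is below the threshold $2F$ in the spectral theory of \cite{GDH}.
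\end{example}

Finally, we consider graphs of polynomial growth, such as grids and sensor networks of bounded density.

\begin{proposition}\label{prop:geometric}
Fix $\Delta>F$ and $c,\nu>0$. Let $H_n$ be graphs on $n$ nodes with degrees at most $\Delta$, in which every ball of radius $s\ge1$ has at most $cs^\nu$ nodes. Let the $a_i$ be drawn independently from a distribution on $[0,1]$ whose support contains $0$ and $1$. Then $\min X(\PP(H_n))\to0$ and $\max X(\PP(H_n))\to1$ in probability.
\end{proposition}

\begin{IEEEproof}
Let $\beta=1-F/\Delta$. For a node $o$, let $\pi_i$ be proportional to $\beta^{\operatorname{dist}(i,o)}$. Then $\sum_{j\in\N_i}(\pi_i-\pi_j)_+\le\Delta(1-\beta)\pi_i=F\pi_i$, so $\pi\in\PP$. Given $\eps>0$, choose $s_0\ge1$ with $\sum_{s>s_0}cs^\nu\beta^s\le\eps$. The ball of radius $s_0$ around $o$ then has weight at least $1-\eps$.

A greedy choice gives at least $n/(c(2s_0)^\nu)$ disjoint balls of this radius. The events that all $a_i$ in a ball are at least $1-\eps$ are independent, and their probabilities are bounded away from zero. With probability tending to one, some such event occurs, and then $\max X(\PP)\ge(1-\eps)^2$. The minimum is treated in the same way.
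\end{IEEEproof}

Here $x^*$ converges in probability to the mean of the distribution. Nevertheless, on saturated networks, adversaries can push every purely local algorithm that meets the LF guarantee to either extreme of the data. For instance, this happens on the $q$-th power of a long cycle, for any fixed $q>6F$. By Lemma~\ref{lem:cycle}, that graph is $(F+1)$-robust and its $F$-local sets contain at most a fraction $3F/q$ of the nodes.

\section{Directions for Future Research}\label{sec:future}

We have shown that fractional $F$-local sets determine the accuracy of purely local resilient optimization on undirected networks, and that this accuracy can be far worse than maximum $F$-local sets suggest. The most immediate open problem is whether the guarantee $X(\PP)$ can be attained in polynomial time. A second is to determine how much communication an algorithm with identifiers or private randomness needs in order to overcome Theorem~\ref{thm:gap}. A third is to find the exact analogue of Corollary~\ref{cor:value} for functions of several variables, since the Template Algorithm relies on the order of the real line.

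\appendices

\section{Proof of Lemma~\ref{lem:consensus}: Consensus Under Local Filtering}\label{app:consensus}

\begin{IEEEproof}
If a retained value exceeded all regular values, so would the $F$ values discarded from above, and the node would have $F+1$ adversarial neighbors. The same argument applies from below. This proves the first claim.

Let $\overline{x}$ and $\underline{x}$ be the largest and smallest regular values at time $t$, and write $D=D(t)$. By the first claim, all regular values at time $t+s$ lie in $[\underline{x}-s\delta,\overline{x}+s\delta]$. Define the disjoint sets
\begin{align*}
S_s&=\{i\in\R:x_i(t+s)>\overline{x}+s\delta-\eta^sD/2\},\\
T_s&=\{i\in\R:x_i(t+s)<\underline{x}-s\delta+\eta^sD/2\}.
\end{align*}
A node that uses a value of at most $\overline{x}+s\delta-\eta^sD/2$ at time $t+s$ gives it weight at least $\eta$, and so is not in $S_{s+1}$. Every node outside $S_s$ uses such a value, namely its own. So does every node of $S_s$ that has $F+1$ regular neighbors outside $S_s$, because it discards at most $F$ lower values.

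Hence $S_{s+1}\subseteq S_s$, and the inclusion is strict unless $S_s$ is empty or $F$-closed. The same holds for $T_s$. By robustness, as long as both sets are nonempty, one of them shrinks. Thus $S_n$ or $T_n$ is empty, and in either case $D(t+n)\le D-\eta^nD/2+2n\delta$. Under \eqref{eq:LF} we may take $\delta=L\alpha_t\to0$, which gives $D(t)\to0$.
\end{IEEEproof}

\end{document}
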